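# Solving the Debye Scattering Equations with a Linear Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a molecule with $n$ atoms in $\mathbb R^3$ from samples of its orientation-averaged scattering intensity. Each sample is a quadratic form in the atomic density, with a deterministic kernel of infinite rank. The known provably efficient approach first extracts all $\binom n2$ interatomic distances by Prony's method, which takes order $n^2$ samples. We prove that $O(n)$ equispaced samples suffice to recover every position and every scattering weight, to any prescribed accuracy, in polynomial time. This order is optimal. The guarantee holds with high probability for independently placed atoms of bounded number density, with no assumption on the shape of the molecule. The samples may lie in an arbitrarily narrow band, but they must be known to high precision. The proof shows that all but $O(n)$ distances can be predicted from longer ones without knowing any labels, and that the exceptions are spread thinly enough to be resolved.

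## I. Introduction

Quadratic equations appear whenever an instrument records intensities instead of fields. A basic example is scattering from a powder or a dilute solution of identical molecules. If the atoms have positions $x_1,\dots,x_n\in\mathbb R^3$ and scattering weights $f_1,\dots,f_n>0$, Debye's formula [2] gives the measurements

$$
y_k=\sum_{i,j=1}^n f_if_j\,\operatorname{sinc}\big(kh\,|x_i-x_j|\big),\qquad k=1,\dots,m. \tag{1}
$$

Here $\operatorname{sinc}t=\sin t/t$ and $h$ is the sampling step in frequency. Each $y_k$ is a quadratic form in the density $\sum_i f_i\delta_{x_i}$, and it depends only on the weighted distribution of distances. Inverting such data is known as the nanostructure problem [3].

Huang, Gupta and Dokmanić [1] took molecular geometry recovery as a motivation for studying quadratic systems with full-rank matrices. They proved that $m>Cn$ equations in $n$ unknowns can be solved efficiently when the matrices are random and rotation-invariant. They left open the treatment of the high-rank matrices that occur in applications. System (1) is very different from their model. Its kernels contain no randomness, and for $m=O(n)$ a typical resolution cell holds about $n$ distances.

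We prove that a linear number of equations is nevertheless enough. For a disordered molecule of bounded number density, a polynomial-time algorithm recovers all positions and weights from $O(n)$ samples of (1), up to an isometry and a relabeling. Fewer than $3n-6$ samples never suffice.

The main observation is geometric. Take two atoms and draw through each the plane perpendicular to the segment joining them. If enough atoms lie beyond both planes, the distance of the pair is a rational function of strictly longer distances. Otherwise one endpoint is among the few most extreme atoms in the direction of the segment. Integrating over directions shows that such pairs are rare, with only $O(n)$ of them per unit of distance. We can therefore sweep from long distances to short ones. At each step we predict and subtract the dense part of the distance distribution, and then resolve the sparse remainder.

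### A. Prior art

Boutin and Kemper [4] proved that a generic configuration is determined by its unlabeled distances. The Tribond algorithm [5] reconstructs it from the list of distances in polynomial time. Gkioulekas et al. [6] analyzed this kind of trilateration and extended it to path and loop lengths. Edidin and Suresh [7] recently obtained a faster algorithm from richer second-moment data. All these methods start from individually listed values. Producing the list of distances from (1) by Prony's method takes order $n^2$ samples, as it does in sparse phase retrieval [8].

Huang and Dokmanić [9] fit the distance distribution directly. Their guarantees are one-dimensional and concern local convergence. Dimension arguments such as the finite witness theorem [10], combined with [4], give generic identifiability from $O(n)$ generic frequencies, but they give no efficient decoder. We know of no earlier polynomial-time guarantee for (1) with $O(n)$ samples.

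Several ideas below are borrowed. Processing the longest distances first goes back to turnpike backtracking [11]. Rank tests for sorting and completing distance data are surveyed in [12]. Super-resolution under a local density condition was studied in [13], [14], and our detector is a regularized form of Capon's estimator [15], also known as the Christoffel function. The moving decoding front resembles spatial coupling [16]. The concentration argument uses the floating body, as in the theory of random polytopes [17].

### B. Paper outline

Section II introduces the model and separates the pairs of atoms into a sparse class and a predictable class. Section III analyzes the sweep and proves the main theorem and the lower bound. Section IV discusses limitations. The lemmas are proved in the Appendix.

## II. Problem formulation

### A. Model of a disordered molecule

Fix $M\ge1$ and a ball $\Omega\subset\mathbb R^3$ of diameter $1$. We assume the following.

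- The positions $x_i$ are independent. They have densities $\rho_i$ supported in $\Omega$, and the number density satisfies $\nu:=\sum_i\rho_i\le Mn$.
- The weights $f_i$ are arbitrary numbers in $[1/M,1]$.
- The sampling step satisfies $0<h\le1$.

The algorithm knows $n$, $M$ and $h$. It does not know the densities or the weights.

The model includes i.i.d. points from any bounded density. It also includes small perturbations of any globular structure. Take an arbitrary configuration with interatomic distances at least $1$ inside a ball of diameter $Rn^{1/3}$. Displace each atom independently and uniformly within a ball of radius $s\le1$. After rescaling, the model holds with $M$ of order $R^3/s^3$. The displacements are frozen, so the data come from one realization of the molecule.

Throughout, $M$ is fixed and $n$ is large. The constants $C,C_0,C_1$ are absolute, while constants in $O(\cdot)$ may depend on $M$ only. We write $d_{ij}=|x_i-x_j|$ and set

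$$
\tau=n^{-7/10},\quad \mu=n^{3/4},\quad L=\lceil n/\log^2n\rceil,\quad \beta=\pi/L,\quad \kappa=\lceil C_1Mn\beta\rceil .
$$

The symbol $\Gamma$ denotes a bound of the form $\exp(O(\log^3n))$, which may change from line to line. Any fixed positive power of $e^{\mu\tau}=\exp(n^{1/20})$ eventually exceeds $\Gamma$.

### B. From intensities to moments

Define $\Theta:[0,1]\to[0,\pi/3]$ by

$$
\sin\big(\Theta(d)/2\big)=\sin(hd/2)/h .
$$

Then $\Theta'(d)=\cos(hd/2)/\cos(\Theta(d)/2)\in[1,2]$. For $h=1$ we simply have $\Theta(d)=d$.

Associate with each pair $\{i,j\}$ a *spike*, with position and amplitude

$$
\theta_{ij}=\Theta(d_{ij}),\qquad c_{ij}=2f_if_j\operatorname{sinc}(hd_{ij})(1-\cos\theta_{ij})\in[0,1]. \tag{2}
$$

For a real cosine polynomial $P$, put $\mathcal L(P)=\sum_{i<j}c_{ij}P(\theta_{ij})$. Also let

$$
\Lambda=\exp\big(2m\operatorname{arccosh}(1/h)\big)\le(2/h)^{2m}.
$$

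Note that $\Lambda=1$ when $h=1$.

**Lemma 1.** *If $\deg P\le m-2$, then $\mathcal L(P)$ is an explicit linear combination of $y_1,\dots,y_m$. Errors of size at most $\eta$ in the samples change this combination by at most $4m^2\Lambda\eta\|P\|_\infty$.*

We thus have to locate about $n^2/2$ spikes from $O(n)$ moments.

### C. Exposed and hidden pairs

Consider the open halfspace

$$
H_{ij}=\{z:\langle z-x_i,\ x_i-x_j\rangle>0\}.
$$

Call the pair $\{i,j\}$ *hidden* if both $H_{ij}$ and $H_{ji}$ contain at least $860$ atoms. Call it *exposed* otherwise. A set of real numbers is *$\kappa$-sparse* if every interval of length $\beta$ contains at most $\kappa$ of its elements.

**Lemma 2.** *For a suitable absolute constant $C_1$, with probability $1-O(1/n)$, the positions $\theta_{ij}$ of the exposed pairs form a $\kappa$-sparse set.*

The exposed spikes therefore have density $O(n)$, everywhere and down to the scale $\beta$. The next lemma shows that each hidden pair is surrounded by pairs that are longer by a definite margin. It also makes general position quantitative.

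**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, with $\gamma=n^{-C_0}$, the following hold with probability $1-O(1/n)$.*

1. *For every hidden pair $\{i,j\}$ there are distinct indices $a_0=i,a_1,\dots,a_{20}$ and $b_0=j,b_1,\dots,b_{20}$ such that $\theta_{a_kb_l}\ge\theta_{ij}+8\tau$ for all $(k,l)\ne(0,0)$.*
2. *Each of the following polynomials in the positions either vanishes identically or has absolute value at least $\gamma$:*
   - *every determinant of order at most $6$ whose entries are squared distances;*
   - *every difference of two squared distances;*
   - *$\det(x_2-x_1,x_3-x_1,x_4-x_1)$.*

From now on we work on the events of Lemmas 2 and 3, and the analysis is deterministic. Put $\sigma=\gamma^2$. By Lemma 3, the spike positions lie in $[\sigma,\pi/3]$ and are $\sigma$-separated. The amplitudes lie in $[\sigma,1]$. Conversion between $(\theta_{ij},c_{ij})$ and $(d_{ij}^2,f_if_j)$ multiplies superpolynomially small errors by at most $n^{O(1)}$.

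## III. Convergence analysis

The state of the algorithm is a list of unlabeled spike estimates. Their accuracy improves exponentially with the height above a front $r$. The error of an estimate is the larger of its position error and its amplitude error.

**Definition.** Let $r\in\mathbb R$ and let $\mathcal U$ be a set of spikes. An *$r$-list for $\mathcal U$* is a list of estimates of distinct spikes of $\mathcal U$ such that:

- every listed spike has position $\theta\ge r+\tau$ and error at most $e^{-\mu(\theta-r)}$;
- every spike of $\mathcal U$ with position $\theta\ge r+2\tau$ is listed.

In particular, all errors in an $r$-list are at most $e^{-\mu\tau}$. One round of the algorithm lowers the front in three steps:

1. predict hidden spikes from the current list;
2. subtract the predictions from the measured moments;
3. resolve the remaining spikes near and above the front.

The front may become negative. From then on every spike is listed, and each further round shrinks the error bound by a fixed factor.

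### A. Recognizing labels by rank

The list does not say which atoms produced which distance. A rank test supplies this information.

Take a rectangular array of distinct pairs of indices. Replace each pair $\{u,v\}$ by the polynomial $|x_u-x_v|^2$. Call the array *admissible* if every $6\times6$ minor vanishes identically and no $5\times5$ minor does.

**Lemma 4.** *An array $(e_{kl})$ of distinct pairs, with at least $20$ rows and $20$ columns, is admissible if and only if there are distinct indices $a_k,b_l$ with $e_{kl}=\{a_k,b_l\}$.*

For an array of bounded size drawn from an $r$-list, admissibility can be decided from the estimates. By Lemma 3, it suffices to compare the absolute value of each estimated minor with $\gamma/2$.

### B. Resolving the remainder

After subtraction, the spikes are sparse above the front but may be dense below it. The next lemma handles this situation.

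**Lemma 5.** *Let $m=\lceil CMn\rceil$, where $C$ is a sufficiently large absolute constant. Let $\mathcal U$ be a set of spikes whose positions in $[r,\infty)$ are $\kappa$-sparse, and put $\omega(\theta)=e^{-\mu(\theta-r)}$. Suppose we are given a linear functional $\mathcal R$ such that*

$$
\Big|\mathcal R(P)-\sum_{(\theta,c)\in\mathcal U}cP(\theta)\Big|\le\sup_{[0,\pi]}\omega\,\big(|P|+|P'|\big) \tag{3}
$$

*for all cosine polynomials of degree at most $m-2$. Then an $(r+2\tau)$-list for $\mathcal U$ can be computed in time polynomial in $n$ and $|r|$.*

Resolving the remainder thus costs $2\tau$ in the position of the front. Prediction gains more than this, because of the margin in Lemma 3.

### C. The recovery guarantee

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Assume the model of Section II-A and let $m=\lceil CMn\rceil$. With probability $1-O(1/n)$ over the positions, the following holds for all allowed weights, all $h\in(0,1]$ and all $\varepsilon\in(0,1]$. Given numbers $\hat y_k$ with*

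$$
\max_{k\le m}|\hat y_k-y_k|\le\varepsilon\,\Lambda^{-1}\exp(-5n^{3/4}), \tag{4}
$$

*the algorithm returns positions $\hat x_i$ and weights $\hat f_i$ which, after an isometry and a relabeling, satisfy*

$$
|\hat x_i-x_i|+|\hat f_i-f_i|\le\varepsilon\qquad\text{for all } i=1,\dots,n.
$$

*The running time is polynomial in $n$, $\log(1/h)$ and $\log(1/\varepsilon)$.*

*Proof.* Parts 1 and 2 turn an $r$-list for the set of all spikes into an $(r-3\tau)$-list. Part 3 iterates this step and computes the coordinates. Put

$$
r_*=-1-\mu^{-1}\log(1/\varepsilon),
$$

and suppose that we hold an $r$-list with $r_*<r\le2$.

**Part 1: Prediction.** Consider an array with rows and columns indexed by $0,\dots,20$. Enumerate all ways of filling it with distinct list entries, leaving the corner $(0,0)$ empty. Retain a filling if the array without row $0$ and the array without column $0$ are both admissible.

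Lemma 4 labels the rows and columns of these two arrays. The labels agree on the overlap, because a label is the unique index common to the pairs in its row or column. Hence the $(k,l)$ entry comes from a pair $\{a_k,b_l\}$.

Write $D_{kl}=|x_{a_k}-x_{b_l}|^2$, $w_{kl}=f_{a_k}f_{b_l}$ and $K=\{1,\dots,5\}$. The complete matrix $D$ has rank $5$, and $|\det D_{KK}|\ge\gamma$. Therefore

$$
D_{00}=D_{0K}D_{KK}^{-1}D_{K0},\qquad w_{00}=w_{01}w_{10}/w_{11}. \tag{5}
$$

Evaluate (5) on the estimates. This multiplies errors by at most $n^{O(1)}$. Discard the filling if the estimate of $D_{00}$ is below $\gamma/2$, which happens exactly when $a_0=b_0$. Otherwise (2) gives an estimate $(\tilde\theta,\tilde c)$ of a true spike $(\theta,c)$, with error at most $n^{O(1)}e^{-\mu\tau}$.

Accept this estimate only if every estimated position in the filling is at least $\tilde\theta+7\tau$. The true positions in the filling are then at least $\theta+6\tau$, so

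$$
|\tilde\theta-\theta|+|\tilde c-c|\le n^{O(1)}e^{-\mu(\theta+6\tau-r)}. \tag{6}
$$

Since the spikes are $\sigma$-separated, repeated estimates of the same spike can be recognized. Keep one estimate for each spike, and call these spikes *predicted*.

Every hidden spike with $\theta\ge r-5\tau$ is predicted. Indeed, the pairs supplied by Lemma 3 have positions at least $\theta+8\tau\ge r+3\tau$. They are all listed, and their filling passes every test.

**Part 2: Subtraction and resolution.** Put $r'=r-5\tau$ and $\omega(\theta)=e^{-\mu(\theta-r')}$. Let $\mathcal U$ be the set of unpredicted spikes. Those with $\theta\ge r'$ are exposed, so their positions are $\kappa$-sparse by Lemma 2.

Let $\hat{\mathcal L}$ be the functional of Lemma 1 computed from $\hat y$, and define

$$
\mathcal R(P)=\hat{\mathcal L}(P)-\sum_{\text{predicted}}\tilde c\,P(\tilde\theta).
$$

We check (3). By (4), the sample errors contribute at most $4m^2\varepsilon e^{-5\mu}\|P\|_\infty$. On $[0,\pi]$ we have $\omega\ge\varepsilon e^{-(\pi+1+5\tau)\mu}$. This contribution is therefore at most half of the right side of (3).

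By (6), a predicted spike has error at most $n^{O(1)}e^{-\mu\tau}\omega(\theta)$. Also $|\tilde\theta-\theta|=o(1/\mu)$, so $\omega$ changes by a bounded factor between $\theta$ and $\tilde\theta$. The mean value theorem gives

$$
|cP(\theta)-\tilde cP(\tilde\theta)|\le n^{O(1)}e^{-\mu\tau}\sup_{[0,\pi]}\omega\,(|P|+|P'|).
$$

The sum of at most $n^2$ such terms is again at most half of the right side of (3).

Lemma 5 now returns an $(r-3\tau)$-list for $\mathcal U$. By (6), the predictions with $\tilde\theta\ge r-3\tau/2$ form an $(r-3\tau)$-list for the predicted spikes. The union is an $(r-3\tau)$-list for all spikes.

**Part 3: Iteration and reconstruction.** The empty list is a $2$-list, since no position exceeds $\pi/3$. Start from it and repeat the round until $r\le r_*$. This takes $O(|r_*|/\tau)$ rounds. The final list contains every spike, with error at most $e^{\mu r_*}=\varepsilon e^{-\mu}$.

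By Lemma 4, two distinct pairs share an atom exactly when they lie in a common row of some admissible $20\times20$ array. We can therefore decide which pairs meet. Given $\{v,a\}$ and $\{v,b\}$, the other pairs meeting both are $\{a,b\}$ and the remaining pairs containing $v$. Among these, $\{a,b\}$ is the only one that meets none of the others. This identifies the set of pairs through each atom, and so labels all the distances.

Each weight follows from $f_i^2=(f_if_j)(f_if_k)/(f_jf_k)$. The distances give the inner products $g_{ik}=\langle x_i-x_1,x_k-x_1\rangle$. The matrix $G=(g_{ik})_{i,k=2}^4$ has bounded entries and determinant at least $\gamma^2$. The vectors $G^{-1/2}(g_{i2},g_{i3},g_{i4})^T$ form an isometric copy of the molecule. These formulas multiply errors by at most $n^{O(1)}$, so the final error is at most $\varepsilon$.

Each round enumerates polynomially many arrays and calls Lemma 5 once. The other operations evaluate explicit formulas. A precision of polynomially many bits in $n$, $\log(1/h)$ and $\log(1/\varepsilon)$ keeps rounding errors below all the bounds used above. ∎

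Exact samples satisfy (4) for every $\varepsilon$, so they determine the molecule exactly. Since $h$ is arbitrary, the frequencies $h,\dots,mh$ may lie in a band as narrow as we wish, at a cost in precision. For $h=1$ and inverse-polynomial $\varepsilon$, the algorithm reads $O(n^{7/4})$ bits in total. This is fewer than the number of distances it reconstructs.

### D. Optimality and a polynomial version

**Proposition 1.** *Suppose $m<3n-6$. For any fixed frequencies and fixed known weights, every measurable estimator recovers the positions exactly, up to isometry and relabeling, with probability zero.*

*Proof.* The measurement map from $\mathbb R^{3n}$ to $\mathbb R^m$ is real-analytic. It therefore has constant rank on an open set of full measure. Near each point of that set it is a projection in suitable smooth coordinates, with fibers of dimension at least $3n-m\ge7$.

On a given fiber, the estimator can succeed on only one class of configurations under isometry and relabeling. That class has dimension at most $6$, so it is null in the fiber. By Fubini's theorem the success set is Lebesgue null. The claim follows because the positions have a joint density. ∎

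The method also inverts a short list of polynomial invariants.

**Corollary 1.** *Theorem 1 remains true when the data are the power sums*

$$
y_k=\sum_{i<j}f_if_j|x_i-x_j|^{2k},\qquad k=1,\dots,m,
$$

*with $\Lambda=e^{O(m)}$ and running time polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Take the limit $h\to0$ in the definition of $\Theta$ and in (2). Then $\cos\theta_{ij}=1-d_{ij}^2/2$ and $c_{ij}=f_if_jd_{ij}^2$. Expanding $P$ in powers of $d^2$ expresses $\mathcal L(P)$ through the power sums, with coefficients at most $e^{O(m)}\|P\|_\infty$. This replaces Lemma 1, and the rest of the proof is unchanged. ∎

## IV. Conclusion

The Debye equations of a disordered molecule can be solved in polynomial time from an order-optimal number of samples. This carries the linear measurement count of [1] over to the deterministic quadratic forms of molecular geometry recovery.

The result concerns what is possible in principle, and we report no experiments. The constant $C$ and the exponent of the array enumeration are very large. The tolerance (4) is far below experimental noise. The main remaining question is whether, for $h=1$, a linear number of samples suffices when their errors are only polynomially small.

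## Appendix: Proofs of the lemmas

### A. Proof of Lemma 1

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Equation (1) reads

$$
ky_k=\sum_{i,j}f_if_j\operatorname{sinc}(hd_{ij})\,U_{k-1}(\cos hd_{ij}).
$$

The definition of $\Theta$ gives $\cos\Theta(d)=1-(1-\cos hd)/h^2$. Hence

$$
(1-\cos\Theta(d))\,P(\Theta(d))=p(\cos hd)
$$

for a polynomial $p$ of degree less than $m$, with $p(1)=0$. Write $p=\sum_{k=1}^m\alpha_kU_{k-1}$. Then $\mathcal L(P)=\sum_k\alpha_kky_k$, since the terms with $i=j$ cancel.

The Chebyshev bound on the growth of a polynomial outside $[-1,1]$ gives

$$
\sup_{[-1,1]}|p|\le2\|P\|_\infty T_m(2/h^2-1)\le2\Lambda\|P\|_\infty .
$$

Since $\alpha_k=\frac2\pi\int_0^\pi p(\cos t)\sin t\,\sin kt\,dt$, we get $|\alpha_k|\le4\Lambda\|P\|_\infty$. Summing over $k$ proves the error bound. ∎

### B. Proof of Lemma 2

We use three standard results.

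- **Polytope approximation** [18]. Let $F\subset\mathbb R^3$ be a convex body of bounded diameter and let $0<t<1$. Some polytope with $O(1/t)$ facets contains $F$ and lies in the $t$-neighborhood of $F$.
- **Spherical means** [19], [20]. Let $A_sg(y)$ be the mean of $g$ over the sphere of radius $s$ about $y\in\mathbb R^3$. Then $\|A_sg\|_4\le O(s^{-3/2})\|g\|_{4/3}$.
- **Chernoff's bound.** A sum of independent $[0,a]$-valued variables with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t/a}$.

Call the ordered pair $(i,j)$ exposed if $H_{ij}$ contains fewer than $860$ atoms. It suffices to count these ordered pairs. Step c) is the main calculation. Steps a) and b) show that a few atoms cannot dominate the count.

*a) Exposed pairs start in a region of small mass.* Call an open halfspace *light* if its $\nu$-mass is at most $\log^2n$. Let $F$ be the compact convex set obtained by removing all light halfspaces from $\Omega$. Put $W=\Omega\setminus\operatorname{int}F$.

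If a closed convex set $H$ misses $F$, Helly's theorem shows that four light halfspaces cover $H\cap\Omega$. Thus $\nu(H)\le4\log^2n$. Since $\nu(\Omega)=n$, the set $F$ is nonempty.

Apply polytope approximation to the $t$-neighborhood of $F$. The exterior of the polytope is covered by $O(1/t)$ closed halfspaces that miss $F$. By Steiner's formula, the part of the polytope outside $\operatorname{int}F$ has volume $O(t)$. Taking $t=n^{-1/2}\log n$ gives

$$
\nu(W)=O(t^{-1}\log^2n+nt)=O(\sqrt n\log n). \tag{7}
$$

Condition on $x_i$ and $x_j$. If $H_{ij}$ is not light, the expected number of other atoms in it is at least $\log^2n-2$. It then contains fewer than $860$ atoms with probability at most $n^{-10}$. Hence, with probability at least $1-n^{-8}$, every exposed pair $(i,j)$ has $H_{ij}$ light and therefore $x_i\in W$.

*b) Few atoms have many such partners at one distance.* Fix an interval $J\subset[0,1]$ of length at most $\beta$. Put $g=\nu\mathbf 1_W$ and

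$$
q(y)=\nu\{x\in W:|x-y|\in J\}=\int_J4\pi s^2A_sg(y)\,ds .
$$

Minkowski's inequality and the spherical mean estimate give

$$
\int q^4=O\big(\beta^4\|g\|_{4/3}^4\big)=O\big(\beta^4n\,\nu(W)^3\big).
$$

Let $Y=\{y:q(y)>\log n\}$. By (7),

$$
\nu(Y)\le Mn\int q^4\le n^{-1/2+o(1)}.
$$

The probability that $Y$ contains five or more atoms is at most $\nu(Y)^5\le n^{-5/2+o(1)}$.

Next condition on a single atom $x_j$ and apply Chernoff's bound. With probability at least $1-n^{-8}$, the following hold for every $j$.

- At most $24\pi Mn\beta$ atoms have their distance to $x_j$ in $J$.
- If $x_j\notin Y$, at most $20\log n$ of the other atoms at such a distance lie in $W$.

So at most $96\pi Mn\beta$ exposed pairs $(i,j)$ have $d_{ij}\in J$ and $x_j\in Y$. Each $j$ with $x_j\notin Y$ contributes at most $20\log n$ exposed pairs with $d_{ij}\in J$.

*c) Integration over directions.* Fix $A\subset\{1,\dots,n\}$ and condition on the atoms indexed by $A$. Let $z(y)$ be the number of $i\in A$ such that $|x_i-y|\in J$ and fewer than $860$ atoms of $A$ lie beyond $x_i$ in the direction $x_i-y$.

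For almost every unit vector $u$, at most $860$ atoms of $A$ have fewer than $860$ atoms of $A$ beyond them in the direction $u$. Substituting $y=x_i-su$ in the $i$th term of $z$ gives

$$
\int z(y)\,dy\le860\cdot4\pi\int_Js^2\,ds\le3440\pi\beta . \tag{8}
$$

Consider $S_A=\sum_{j\notin A}\min\{z(x_j),20\log n\}$. Its terms are conditionally independent. By (8), its conditional mean is at most $B:=3440\pi Mn\beta$. Since $n\beta\ge\log^2n$, Chernoff's bound gives $\Pr(S_A>6B)\le n^{-10}$.

Now let $\bar S$ be the average of $S_A$ over all subsets $A$. Since $S_A\le n^2$, we have $\mathbb E(\bar S-6B)_+\le n^{-8}$. Thus $\bar S\le6B+1$ with probability at least $1-n^{-8}$.

An exposed pair $(i,j)$ with $d_{ij}\in J$ is counted by $z(x_j)$ whenever $i\in A$ and $j\notin A$. This holds for one quarter of all subsets. By step b), each $j$ with $x_j\notin Y$ has at most $20\log n$ such pairs, so the truncation does not remove them. Hence at most $4\bar S\le24B+4$ exposed pairs have $d_{ij}\in J$ and $x_j\notin Y$.

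*d) Union bound.* Cut $[0,1]$ into at most $L$ consecutive intervals $J$ of length $\beta$, the last possibly shorter. With probability $1-O(1/n)$, the number of exposed distances in each of them is at most an absolute constant times $Mn\beta$. Since $\Theta'\ge1$, the preimage of a position interval of length $\beta$ meets at most two of the intervals $J$. ∎

### C. Proof of Lemma 3

*Statement 1.* Given $x_i$, the expected number of other atoms within distance $8\sqrt\tau$ of it is $O(n\tau^{3/2})=O(n^{-1/20})$. The probability that there are at least $40$ such atoms is therefore $O(n^{-2})$. Consequently, with probability $1-O(1/n)$, every ball of radius $4\sqrt\tau$ contains at most $40$ atoms.

Let $\{i,j\}$ be hidden, and set $a_0=i$ and $b_0=j$. Choose $20$ atoms $x_{a_1},\dots,x_{a_{20}}$ in $H_{ij}$ at distance more than $4\sqrt\tau$ from $x_i$. Then choose $20$ atoms $x_{b_1},\dots,x_{b_{20}}$ in $H_{ji}$ outside the $21$ balls of radius $4\sqrt\tau$ centered at the points $x_j+x_{a_k}-x_i$, $0\le k\le20$. This is possible because $860=21\cdot40+20$. The two halfspaces are disjoint and contain neither $x_i$ nor $x_j$, so all $42$ indices are distinct.

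For $(k,l)\ne(0,0)$, put $v=(x_{a_k}-x_i)-(x_{b_l}-x_j)$. By construction, $|v|\ge4\sqrt\tau$ and $\langle v,x_i-x_j\rangle\ge0$. Therefore

$$
d_{a_kb_l}^2=|x_i-x_j+v|^2\ge d_{ij}^2+16\tau .
$$

All distances are at most $1$, so $d_{a_kb_l}\ge d_{ij}+8\tau$. The statement follows from $\Theta'\ge1$.

*Statement 2.* Each polynomial involves at most $72$ atoms. Up to renaming the atoms, the polynomials belong to a fixed finite family. They are translation-invariant, so we may center $\Omega$ at the origin.

For a nonzero polynomial $p$ on a fixed bounded set, the volume of $\{|p|<t\}$ is $O(t^c)$ for some $c>0$. One value of $c$ serves the whole family. Each $\rho_i$ is at most $Mn$, so the total failure probability is $O(n^{72}(Mn)^{72}\gamma^c)$. This is $O(1/n)$ for a large absolute constant $C_0$. ∎

### D. Proof of Lemma 4

Suppose first that $e_{kl}=\{a_k,b_l\}$ with distinct indices. The identity

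$$
|x-y|^2=\big\langle(|x|^2,x,1),\ (1,-2y,|y|^2)\big\rangle
$$

shows that the matrix has rank at most $5$. Each $5\times5$ minor is a product of two determinants. Each factor is nonzero when its five points lie on no common sphere or plane. So the array is admissible.

Conversely, let the array be admissible, and fix an index $v$. We call its rows and columns *lines*.

*a) The entries containing $v$ are covered by five lines.* The polynomial identities remain valid over $\mathbb C$, with $|x|^2$ read as $x^Tx$. Substitute $x_v=(1,0,0)$, and $x_u=t_u(1,\sqrt{-1},0)$ for $u\ne v$. The entry $\{v,u\}$ becomes $1-2t_u$, and every entry without $v$ becomes zero.

The pairs are distinct, so the entries containing $v$ can be given arbitrary values. If six of them lay in distinct rows and columns, some $6\times6$ minor could be made nonzero. By Kőnig's theorem, at most five lines cover all the entries containing $v$. Fix such a cover.

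*b) Each occurrence of $v$ lies in a line that $v$ almost fills.* Say that $v$ *owns* a line if it is absent from at most nine entries of that line. Suppose that $v\in e_{kl}$ but $v$ owns neither row $k$ nor column $l$.

We can then choose five columns outside the cover whose entries in row $k$ omit $v$. Likewise we can choose five rows outside the cover whose entries in column $l$ omit $v$. Together with row $k$ and column $l$, they form a $6\times6$ subarray in which $v$ occurs only at $(k,l)$. The cofactor of that entry is a nonzero polynomial, and no other entry involves $x_v$. The determinant therefore depends on $x_v$, which contradicts admissibility.

*c) The owners are the labels.* A line has at least $20$ entries. Two owners of one line would both occur in at least two of its entries, making those entries equal. So each line has at most one owner.

By b), one element of $e_{kl}$ owns row $k$ and the other owns column $l$. Call these owners $a_k$ and $b_l$. They are all distinct, because the entries are distinct two-element sets. ∎

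### E. Proof of Lemma 5

Let $N=\lfloor(m-3)/2\rfloor$. We first construct localized filters. We then detect the spikes with error of order $\sqrt\omega$, and finally improve the error to order $\omega$. We repeatedly use

$$
\omega(\theta)\le\omega(\theta_0)\,e^{\mu|\theta-\theta_0|}. \tag{9}
$$

*a) Filters.* Let $\mathcal S\subset[0,\pi]$ be $2\kappa$-sparse, and let $\theta_0\in[0,\pi]$ be at distance at least $\sigma/2$ from $\mathcal S$. We construct a cosine polynomial $Q$ of degree less than $N$ such that

$$
Q(\theta_0)=1,\qquad Q|_{\mathcal S}=0,\qquad |Q|+|Q'|+|Q''|\le\Gamma e^{-\mu|\theta-\theta_0|}\ \text{ on }[0,\pi]. \tag{10}
$$

Cut $[0,\pi]$ into $L$ cells of length $\beta$, and assign each point of $\mathcal S$ to a cell containing it. Pad each cell to exactly $2\kappa$ points, using copies of its endpoint farther from $\theta_0$. Take the product over all these points $\varphi$:

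$$
V(\theta)=\prod_\varphi2(\cos\theta-\cos\varphi).
$$

With $\ell(t)=\log|2\sin(t/2)|$, we have $\log|V(\theta)|=\sum_\varphi[\ell(\theta-\varphi)+\ell(\theta+\varphi)]$.

Split the points into $2\kappa$ layers, each with one point per cell. A layer and its mirror image place one point in each of $2L$ equal arcs of the circle. Set aside the arc containing $\theta$ and its two neighbors. On the remaining arcs, $\ell(\theta-\cdot)$ has total variation $O(\log n)$. Its integral over them is $O(\beta\log n)$ in absolute value, because $\ell$ has integral zero over the circle. Comparing the sum with the integral shows that these arcs contribute $O(\log n)$ in absolute value.

Each of the three terms set aside is at most $\log2$. At $\theta=\theta_0$ each is also at least $-O(\log n)$. Since $\kappa=O(\log^2n)$, we conclude that

$$
\|V\|_\infty\le\Gamma,\qquad |V(\theta_0)|\ge1/\Gamma .
$$

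To obtain decay, define

$$
E(t)=\prod_{j=0}^{\lceil\log_2(\pi\mu)\rceil}\Big(\frac{1+\cos(2^jt)}2\Big)^{\lceil5\mu2^{-j}\rceil}.
$$

This polynomial has degree $O(\mu\log n)$, takes values in $[0,1]$, and satisfies $E(0)=1$. If $1/\mu\le|t|\le\pi$, some $j$ in the product has $\pi/2<2^j|t|\le\pi$. That factor is at most $2^{-5\mu|t|/\pi}\le e^{-\mu|t|}$. Hence $E(t)\le e^{1-\mu|t|}$ for all $|t|\le\pi$.

The cosine polynomial $E_0(\theta)=E(\theta-\theta_0)+E(\theta+\theta_0)$ satisfies $E_0(\theta_0)\ge1$. It is at most $2e^{1-\mu|\theta-\theta_0|}$ on $[0,\pi]$. Let $Q$ be $VE_0^3$, normalized to equal $1$ at $\theta_0$. Its degree is $2\kappa L+O(\mu\log n)$, which is less than $N$ for a large absolute constant $C$.

Every term of $Q$, $Q'$ and $Q''$ retains a factor $E_0$. Bernstein's inequality for trigonometric polynomials bounds the other factors by $\Gamma$. This proves (10).

*b) Detection.* On cosine polynomials of degree at most $N$, define the quadratic forms

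$$
\mathcal N(Q)=n\int_0^\pi\omega\,(Q^2+Q'^2+Q''^2),\qquad \mathcal H(Q)=\mathcal R(Q^2)+\mathcal N(Q).
$$

For $g=\omega(Q^2+Q'^2)$ we have $\sup g\le\int g+\int|g'|\le(\mu+3)\mathcal N(Q)/n$. With $P=Q^2$, the right side of (3) is at most $2\sup g\le\mathcal N(Q)/4$. Thus

$$
\sum_{\mathcal U}cQ(\theta)^2+\tfrac12\mathcal N(Q)\le\mathcal H(Q)\le\sum_{\mathcal U}cQ(\theta)^2+\tfrac32\mathcal N(Q). \tag{11}
$$

In particular, $\mathcal H$ is positive definite. Define

$$
\lambda(\theta)=\min\{\mathcal H(Q):Q(\theta)=1\},\qquad Z=\{\theta\in[\sigma,\pi/3]:\theta\ge r+\tau,\ \lambda(\theta)\ge\sigma/2\}.
$$

By (11), $\lambda\ge\sigma$ at every spike position of $\mathcal U$. So $Z$ contains all such positions that are at least $r+\tau$.

Conversely, let $\theta_0\in Z$, and let $\mathcal S$ be the set of positions of $\mathcal U$ in $[r,\infty)$. Let $\theta_1\in\mathcal S$ be nearest to $\theta_0$, and suppose that $\delta=|\theta_0-\theta_1|>0$. The other points of $\mathcal S$ are at distance at least $\sigma/2$ from $\theta_0$. Take the filter (10) for $\mathcal S\setminus\{\theta_1\}$ and multiply it by

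$$
\frac{\cos\theta-\cos\theta_1}{\cos\theta_0-\cos\theta_1}.
$$

The denominator has absolute value at least $\sigma\delta/2$. The resulting polynomial equals $1$ at $\theta_0$, vanishes on $\mathcal S$, and obeys the bound in (10) with $\Gamma/\delta$ in place of $\Gamma$.

Every spike of $\mathcal U$ outside $\mathcal S$ has $\omega\ge1$. Hence (9) and (11) give $\lambda(\theta_0)\le\Gamma\omega(\theta_0)/\delta^2$. Since $\lambda(\theta_0)\ge\sigma/2$, we get

$$
\delta^2\le\Gamma\omega(\theta_0)\le\Gamma e^{-\mu\tau}. \tag{12}
$$

If $\mathcal S$ is empty, the filter (10) alone gives $\lambda(\theta_0)\le\Gamma e^{-\mu\tau}<\sigma/2$, so $Z$ is empty.

By (12), $Z$ splits into clusters of diameter $o(\sigma)$, each around one spike. Call these spikes *detected*, and choose one representative $\bar\theta$ from each cluster. The representatives are $2\kappa$-sparse and $\sigma/2$-separated. They satisfy $|\bar\theta-\theta|=o(1/\mu)$ and $|\bar\theta-\theta|^2\le\Gamma\omega(\theta)$.

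*c) Refinement.* Take a detected spike $(\theta_0,c_0)$ whose representative satisfies $\bar\theta_0\ge r+7\tau/2$. Let $Q$ be the filter (10) that equals $1$ at $\bar\theta_0$ and vanishes at all other representatives. By (12), $Q(\theta_0)=1+o(1)$.

For any other detected spike, the mean value theorem and (9) give

$$
Q(\theta)^2\le\Gamma e^{-2\mu|\theta-\theta_0|}\omega(\theta)\le\Gamma\omega(\theta_0).
$$

An undetected spike has $\theta<r+\tau$, so $1\le e^{\mu\tau}\omega(\theta)$. For such a spike, $Q(\theta)^2\le\Gamma e^{\mu\tau}\omega(\theta_0)$.

For $P=Q^2$ and $P=Q^2\cos\theta$, the right side of (3) is at most $\Gamma\omega(\theta_0)$. With $\Delta=\Gamma e^{\mu\tau}\omega(\theta_0)$, we obtain

$$
\mathcal R(Q^2)=c_0Q(\theta_0)^2+O(\Delta),\qquad \mathcal R(Q^2\cos\theta)=c_0Q(\theta_0)^2\cos\theta_0+O(\Delta).
$$

Here $\Delta\le\Gamma e^{-2\mu\tau}$, while $c_0\ge\sigma$ and $\theta_0\in[\sigma,\pi/3]$. The estimates

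$$
\hat\theta_0=\arccos\frac{\mathcal R(Q^2\cos\theta)}{\mathcal R(Q^2)},\qquad \hat c_0=\frac{\mathcal R(Q^2)}{Q(\hat\theta_0)^2}
$$

therefore have error at most $\Gamma\Delta\le e^{2\mu\tau}\omega(\theta_0)=e^{-\mu(\theta_0-r-2\tau)}$.

Every refined spike has position at least $r+3\tau$. Every spike of $\mathcal U$ with position at least $r+4\tau$ is refined. The estimates thus form an $(r+2\tau)$-list.

*d) Running time.* Let $H$ be the matrix of $\mathcal H$ in the basis $v(\theta)=(\cos k\theta)_{k=0}^N$. Then $1/\lambda=v^TH^{-1}v$ is a polynomial in $\cos\theta$ of degree at most $2N$.

The least eigenvalue of $\mathcal N$ is at least $\exp(-O(\mu(1+|r|)))$, and (11) has slack $\mathcal N/4$. We may therefore round $H$ to a rational matrix of polynomial bit length while preserving (11). The clusters and their representatives are then found by real root isolation for one polynomial, with rounding errors far below $\sqrt\omega$. The filters in step c) are explicit. All steps take time polynomial in $n$ and $|r|$. ∎

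## References

[1] S. Huang, S. Gupta, and I. Dokmanić, "Solving complex quadratic systems with full-rank random matrices," *IEEE Trans. Signal Process.*, 2020. arXiv:1902.05612.

[2] P. Debye, "Zerstreuung von Röntgenstrahlen," *Ann. Phys.*, 1915.

[3] P. Juhás, D. M. Cherba, P. M. Duxbury, W. F. Punch, and S. J. L. Billinge, "Ab initio determination of solid-state nanostructure," *Nature*, 2006.

[4] M. Boutin and G. Kemper, "On reconstructing n-point configurations from the distribution of distances or areas," *Adv. Appl. Math.*, 2004.

[5] P. M. Duxbury, L. Granlund, S. R. Gujarathi, P. Juhás, and S. J. L. Billinge, "The unassigned distance geometry problem," *Discrete Appl. Math.*, 2016.

[6] I. Gkioulekas, S. J. Gortler, L. Theran, and T. Zickler, "Trilateration using unlabeled path or loop lengths," arXiv:2012.14527.

[7] D. Edidin and A. Suresh, "Euclidean distance geometry and the orthogonal beltway problem," arXiv:2604.26030.

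[8] R. Beinert and G. Plonka, "Sparse phase retrieval of one-dimensional signals by Prony's method," *Front. Appl. Math. Stat.*, 2017.

[9] S. Huang and I. Dokmanić, "Reconstructing point sets from distance distributions," arXiv:1804.02465.

[10] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," *NeurIPS*, 2023.

[11] P. Lemke, S. S. Skiena, and W. D. Smith, "Reconstructing sets from interpoint distances," in *Discrete and Computational Geometry*, Springer, 2003.

[12] I. Dokmanić, R. Parhizkar, J. Ranieri, and M. Vetterli, "Euclidean distance matrices: Essential theory, algorithms, and applications," *IEEE Signal Process. Mag.*, 2015.

[13] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, 1992.

[14] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, 2016.

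[15] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, 1969.

[16] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[17] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, 1988.

[18] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[19] R. S. Strichartz, "Convolutions with kernels having singularities on a sphere," *Trans. Amer. Math. Soc.*, 1970.

[20] W. Littman, "$L^p$–$L^q$ estimates for singular integral operators arising from hyperbolic equations," *Proc. Sympos. Pure Math.*, vol. 23, 1973.
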